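# Frequentist Asymptotics of Variational Laplace on a Likelihood Ridge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Laplace is an iterative scheme for approximate Bayesian inference. Its frequentist theory assumes an identifiable model and presupposes a fixed point. We ask what the iteration does when the data determine only a manifold of parameter values. With $n$ observations, it reaches this ridge in $O(\ln n)$ sweeps and then follows an explicit vector field on the time scale of $n$ sweeps. Whether it settles is decided by a differential form that does not involve the prior. If the form is exact, the limiting motion ascends a potential. Otherwise there is an open set of priors under which the iterates circulate forever. This is the generic case for one measured quantity and three or more scalar blocks, and it includes the drift-diffusion model of choice. Every smooth vector field arises from a model with Gaussian noise and a Gaussian prior. A compact ridge of nonzero Euler characteristic always carries a fixed point, and this condition is sharp. In an explicit five-parameter model, with probability tending to one, there is no fixed point and no initialization leads to convergence.

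**Keywords:** variational Laplace, variational inference, identifiability, fixed points, asymptotic statistics

## 1 Introduction

Variational Laplace (Friston et al., 2007) approximates a posterior by a product of Gaussian densities, one per parameter block, and updates them in turn. It is a standard tool for nonlinear models in neuroimaging. There, separate blocks may hold the parameters of the dynamics and those of the observation process (Daunizeau et al., 2009).

Keck (2025) began the frequentist analysis of the scheme, proving that its fixed points are consistent and efficient under conditions that include identifiability. That work assumes that fixed points exist. It lists their existence as open, together with the influence of the customary Hessian approximation. It also points out that the update of the mean omits one term of the approximated evidence lower bound (ELBO).

In a regular identifiable model the omitted term is harmless, because it is of order one and the log-likelihood is of order $n$. Often, however, the effects of different blocks can compensate each other. The likelihood is then constant along a ridge, and terms of order one decide the outcome. This suggests a question: *which point of the ridge does variational Laplace select?*

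One might expect the maximizer of the prior or that of the ELBO. We show that it is in general neither, and that the scheme need not select a point at all. We derive its limiting motion along the ridge, locate its fixed points, and characterize the models in which it cannot circulate. Restoring the omitted term removes the circulation.

Section 2 recalls the scheme, Section 3 introduces the model class, and Section 4 gives two examples. Section 5 reviews earlier work. Section 6 presents the results, first for the examples and then in general, and Section 7 discusses them. Proofs are in Appendix A.

## 2 Variational Laplace

Let $\theta=(\theta_1,\dots,\theta_p)$ range over an open set $\Theta\subset\mathbb R^D$. Write $\pi$ for the prior density, $L_y(\theta)=\ln p(y,\theta)$ for the log joint density, and $\partial_j$ for the gradient in block $j$. Let $H_k$ be the Hessian $\partial_k^2L_y$, or the approximation specified in Section 3. For variational densities $\mathcal N(\mu_k,\Sigma_k)$, the Taylor approximation of the ELBO is, up to a constant,

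$$\widetilde E(\mu,\Sigma)=L_y(\mu)+\tfrac12\sum_k\operatorname{tr}\big(\Sigma_kH_k(\mu)\big)+\tfrac12\sum_k\ln\det\Sigma_k .$$

One *sweep* performs, for $j=1,\dots,p$, the updates

$$\mu_j\leftarrow\arg\max_{\mu_j}I_j,\qquad \Sigma_j\leftarrow-H_j(\mu)^{-1},\qquad I_j=L_y(\mu)+\tfrac12\sum_{k\ne j}\operatorname{tr}\big(\Sigma_kH_k(\mu)\big).\tag{1}$$

The term $k=j$ of $\widetilde E$ is absent from $I_j$.

In practice $I_j$ is maximized locally, by Newton's method. Unless we specify global maximization, the maximum in (1) is therefore taken over a ball of small fixed radius around the current value. A fixed point under global maximization is also one under local maximization.

## 3 Models with a Likelihood Ridge

Suppose the distribution of the data depends on $\theta$ only through $\eta=g(\theta)\in\mathbb R^m$. Let $y_1,\dots,y_n$ be independent draws from $p(y\mid\eta_0)$, and put

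$$\rho_n(\eta)=-\frac1n\sum_i\ln p(y_i\mid\eta),\qquad \rho=\mathbb E\rho_n,\qquad M=g^{-1}(\eta_0).$$

We call $M$ the *ridge* and split the Jacobian of $g$ into blocks, $J=(J_1,\dots,J_p)$. We assume the following throughout.

1. The functions $g$ and $\pi$ are smooth, and $\pi>0$.
2. Near $\eta_0$, the functions $\rho_n$ and $\rho$ are smooth, and the derivatives of $\rho_n-\rho$ of orders one to four are uniformly $O_{\mathbb P}(n^{-1/2})$. Moreover, $\nabla\rho(\eta_0)=0$ and $\mathcal I_0=\nabla^2\rho(\eta_0)$ is positive definite.
3. On $M$, the matrix $J$ is surjective and each $J_j$ is injective.

The second assumption says that $\eta$ is a regular parameter, and we write $\hat\eta_n$ for its local maximum likelihood estimator. The third says that $M$ is a manifold and that each block is locally identifiable when the others are known. Thus the Fisher information $\mathcal I=J^T\mathcal I_0J$ may be singular, but its diagonal blocks $\mathcal I_{kk}$ are not. If $M$ is a point, we recover the identifiable setting.

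We treat both the exact Hessian and the Gauss–Newton version, which drops the second derivatives of $g$. Near $M$, the matrices $-H_k/n$ converge to

$$A_k=\partial_k^2(\rho\circ g)\qquad\text{and}\qquad A_k=J_k^T\,\nabla^2\rho(g)\,J_k,$$

respectively. Both limits equal $\mathcal I_{kk}$ on $M$, but their derivatives differ.

We define a function and two one-forms on $M$ by

$$\Phi_0=\ln\pi-\tfrac12\sum_k\ln\det\mathcal I_{kk},\qquad \alpha(\xi)=\tfrac12\sum_j\xi_j^T\,\partial_j\ln\det A_j,\qquad \omega=\mathrm d\Phi_0+\alpha,\tag{2}$$

where $\xi$ is a tangent vector. The function $\Phi_0$ is the large-sample profile of $\widetilde E$ along the ridge. The form $\alpha$ comes from the omitted term and does not depend on the prior. Equivalently, $\omega(\xi)=w^T\xi$, where

$$w_j=\partial_j\ln\pi-\tfrac12\sum_{k\ne j}\partial_j\ln\det A_k .\tag{3}$$

Let $B$ be the block lower triangular part of $\mathcal I$, diagonal blocks included. Then $B+B^T=\mathcal I+\operatorname{diag}(\mathcal I_{kk})$ is positive definite. Hence there is a unique tangent vector $V(x)\in T_xM$ with

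$$\xi^TB\,V(x)=\omega(\xi)\qquad\text{for all }\xi\in T_xM.\tag{4}$$

We call $V$ the *ridge field*.

## 4 Model Examples

### 4.1 Gain Model

The first example is a nonlinear transform model $y_i=g(\theta)+e_i$ with standard Gaussian noise, a standard Gaussian prior and $\eta_0=0$. It has two blocks, $\theta_1=a\in\mathbb R^q$ and $\theta_2=(b,c)\in\mathbb R^q\times\mathbb R$, and

$$g(a,b,c)=\big(a-b,\ g_0(a),\ c\,e^{h(a,b)}\big).\tag{5}$$

Here $h$ is a smooth log-gain, and $g_0$ is a smooth map with regular value $0$. The ridge consists of the points $(x,x,0)$ with $x\in M_0=g_0^{-1}(0)$, and we identify it with $M_0$. The component $g_0$ may be absent, in which case $M_0=\mathbb R^q$.

### 4.2 Single Output Model

In the second example, $m=1$ and all blocks are scalar. One instance is the drift-diffusion model (Ratcliff, 1978) fitted to binary choices. With drift $\theta_1>0$, starting point $\theta_2$ and upper boundary $\theta_3>\theta_2>0$, the log-probability of the upper choice is

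$$g(\theta)=\ln\frac{1-e^{-2\theta_1\theta_2}}{1-e^{-2\theta_1\theta_3}}.\tag{6}$$

Its ridge is a surface.

## 5 Convergence Properties of Variational Inference

Exact coordinate ascent variational inference increases the ELBO at every step, and Bhattacharya et al. (2025) give conditions under which it contracts. Oscillations are known for *parallel* updates (Plummer et al., 2020), and Pati (2026) compares the local stability of parallel and sequential updates. For singular models, Bhattacharya et al. (2020) study the asymptotics of the optimized mean-field ELBO.

Wang and Blei (2013) distinguish inserting a Laplace approximation into a coordinate update from optimizing a Taylor-approximated ELBO. Kim et al. (2026) quantify the error of a single update of the first kind.

These results do not describe the long-run behaviour of (1), which is sequential but is not given as an ascent method. The closest work is that of Keck (2025), which starts from a given sequence of fixed points in an identifiable model.

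We borrow two ideas from other fields. The first is the reduction of a dynamical system to slow motion on a manifold of equilibria (Fenichel, 1979; Katzenberger, 1991), which Li et al. (2022) applied to stochastic gradient descent. The second is that players with different objectives share a potential exactly when certain sums around closed paths vanish (Monderer and Shapley, 1996). Here the blocks are the players and the $I_j$ are their objectives.

## 6 Results

Theorem 1 below shows that the iterates follow the ridge field. We first describe what this means in the examples.

### 6.1 Gain Model

**Proposition 1.** *In the gain model, for either Hessian, $V(x)$ is the orthogonal projection of $-2x-\partial_ah(x,x)$ onto $T_xM_0$. Consequently every smooth vector field $X$ on $M_0$ is a ridge field: extend $X$ to $\mathbb R^q$ and take*

$$h(a,b)=-(a-b)^T\big(X(b)+2b\big).$$

*If $M_0=\mathbb R^q$ and $X$ has polynomial growth, then the total variation distance between the exact posterior and the Gaussian posterior for $h=0$ tends to zero in probability.*

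For instance, there is a seven-parameter model with an asymptotically Gaussian posterior in which variational Laplace integrates the Lorenz equations. The next result concerns the entire parameter space.

**Proposition 2.** *In the gain model, suppose that $M_0$ is compact, that $|g_0|\ge2\operatorname{dist}(\cdot,M_0)$, that $h$ and $\partial_bh$ are bounded, and that $V$ has no zero. Use the Gauss–Newton Hessian and global maximization. Then, with probability tending to one, variational Laplace has no fixed point, and its means fail to converge from every initialization.*

An explicit case is $q=2$ with

$$g_0(a)=2|a|^2-2,\qquad h(a,b)=\frac{a_1b_2-a_2b_1}{1+|a|^2+|b|^2}.\tag{7}$$

The ridge is the unit circle and $V(x)=\frac13(-x_2,x_1)$. Runs near the ridge go around it once in about $6\pi n$ sweeps.

### 6.2 Single Output Model

Theorem 3 will show that the possibility of circulation is decided by whether $\alpha$ is *exact*, that is, the differential of a function on $M$.

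**Proposition 3.** *In the single output model,*

$$\alpha=\kappa\sum_j\frac{\partial_j^2g}{\partial_jg}\,\mathrm d\theta_j\quad\text{on }M,$$

*with $\kappa=3/2$ for the exact Hessian and $\kappa=1$ for the Gauss–Newton Hessian. If $p\ge3$, then $\mathrm d\alpha\not\equiv0$ can be achieved by an arbitrarily small smooth perturbation of $g$, and it persists under $C^3$-small perturbations. In the drift-diffusion model (6), $\mathrm d\alpha\not\equiv0$ for every true choice probability, so $\alpha$ is not exact.*

The choice of Hessian matters at first order even when $\alpha$ is exact. For $g=e^{\theta_1}-\theta_2$, the ELBO profile is $\ln\pi-\theta_1$ up to a constant. Along the ridge, the Gauss–Newton scheme instead ascends $\ln\pi$, and the exact-Hessian scheme ascends $\ln\pi+\theta_1/2$.

### 6.3 General Asymptotic Properties

Fix a compact set $K\subset M$ and a sufficiently small $\delta>0$ independent of $n$. A *run* starts from a mean within distance $\delta$ of $K$, with $\Sigma_k=-H_k(\mu)^{-1}$. We write $\mu^{(i)}$ for the mean after $i$ sweeps and $x^{(i)}$ for the point of $M$ nearest to it. All statements are uniform over runs.

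**Theorem 1 (limiting motion).** *There is a constant $C$ such that, during the first $i_0=\lceil C\ln n\rceil$ sweeps, the mean moves by at most $C\delta+O_{\mathbb P}(n^{-1/2})$. Let $x(t)$ solve $\dot x=V(x)$ with $x(0)=x^{(i_0)}$. For every fixed $t_1$,*

$$\mu^{(i_0+i)}=x(i/n)+O_{\mathbb P}(n^{-1/2}),\qquad g\big(\mu^{(i_0+i)}\big)=\hat\eta_n+O_{\mathbb P}(n^{-1}),$$

*uniformly over $0\le i\le nt_1$, for as long as $x(t)$ stays in $K$.*

The identifiable parameter is therefore estimated as well as by maximum likelihood, whether or not the iteration converges.

**Theorem 2 (fixed points).** *The following hold with probability tending to one.*

*(a) If $\omega$ has no zero in $K$, there is no fixed point in a fixed neighbourhood of $K$.*

*(b) A fixed neighbourhood of a nondegenerate zero $x^*$ of $\omega$ contains exactly one fixed point, and its mean is $x^*+O_{\mathbb P}(n^{-1/2})$.*

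*(c) If $M$ is compact with Euler characteristic $\chi(M)\ne0$, there is a fixed point.*

When $M$ is a point, this gives existence and local uniqueness in regular identifiable models, for both Hessians.

The condition in (c) is sharp. A compact connected regular level set $M_0$ with $\chi(M_0)=0$ carries a vector field without zeros, by Hopf's theorem (Hirsch, 1976, Chapter 5). Proposition 1 realizes this field. Cutting off $h$ away from the ridge and multiplying $g_0$ by a large positive function then meets the hypotheses of Proposition 2.

**Theorem 3 (convergence or circulation).**

*(a) Suppose $\alpha=\mathrm d\phi$ on $M$. Then, for every prior, $\Phi=\Phi_0+\phi$ increases strictly along nonconstant trajectories of $V$. If the critical points of $\Phi$ are nondegenerate, then with probability tending to one, every run with $x^{(i)}\in K$ for all $i$ converges to a fixed point.*

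*(b) Suppose $\alpha$ is not exact. Then there are a closed curve in $M$ and a nonempty set of priors, open under $C^1$-small changes of $\ln\pi$, with the following property. With probability tending to one, every run started in a fixed neighbourhood of the curve travels around it infinitely often.*

*(c) If the term $k=j$ is restored in (1), then Theorems 1 and 2 and part (a) hold with $\alpha$ replaced by $0$, in every model.*

## 7 Discussion

### 7.1 Model Assumptions

Our results concern ridges that run across blocks. A ridge contained in a single block violates the third assumption and is not covered, and neither are ridges with singular points. The priors in Theorem 3(b) are smooth but in general not Gaussian. Propositions 1 and 2 show that Gaussian priors do not prevent circulation.

Exact non-identifiability is not essential. Append the outputs $\theta/n$ to the model (7). The resulting model is identifiable and has nonsingular Fisher information. The new outputs only change the mean and precision of the Gaussian prior by $O_{\mathbb P}(n^{-1/2})$, which the error terms in the proofs absorb. Hence no sample size guarantees a fixed point uniformly over identifiable models.

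### 7.2 Variational Laplace in Practice

The motion is easy to overlook. The mean moves by $O(1/n)$ per sweep while the fit remains essentially optimal, so a stopping rule based on small changes will report convergence. The reported point can then depend on the initialization and the stopping time by an amount of order one. The reported standard deviations are only of order $n^{-1/2}$.

Theorem 3(c) gives a remedy, which requires only the derivative of each block's Hessian with respect to its own mean. Keck (2025) mentions this update as an alternative to (1). Implementations that reject steps which lower $\widetilde E$ are different algorithms, and we have not analysed them.

## 8 Conclusion

On a likelihood ridge, the large-sample limit of variational Laplace is a differential equation. The term omitted from the mean update enters this equation at leading order and can make it arbitrary. Circulation is excluded for all priors precisely when the form $\alpha$ is exact.

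## Appendix A Derivation of Main Results

### A.1 One Sweep near the Ridge

Fix a compact set $K'\subset M$ whose interior contains $K$. Let $\varepsilon_n$ be $n^{-1/2}$ plus the supremum norm of the derivatives in the second assumption, so that $\varepsilon_n=O_{\mathbb P}(n^{-1/2})$. The estimates below are deterministic, uniform over $K'$, and valid once $\varepsilon_n$ is small. Constants $c,C>0$ may change from line to line.

Let $x(\theta)$ be the point of $M$ nearest to $\theta$. Near $K'$, the map $\theta\mapsto(x(\theta),g(\theta))$ is a diffeomorphism. Its inverse $\Psi$ satisfies $\Psi(x,\eta_0)=x$. Likewise $\nabla\rho_n$ is a diffeomorphism near $\eta_0$, with zero $\hat\eta_n=\eta_0+O(\varepsilon_n)$. Put

$$\nu=\nabla\rho_n(g(\mu)),\qquad S_k=n\Sigma_k,\qquad A_k^{(n)}=-H_k/n,$$

$$w^{(n)}_j(\theta,S)=\partial_j\ln\pi(\theta)-\tfrac12\sum_{k\ne j}\partial_j\operatorname{tr}\big(S_kA_k^{(n)}(\theta)\big).$$

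Define $w_j(\theta,S)$ in the same way with $A_k$. We have $A_k^{(n)}-A_k=O(\varepsilon_n)$ in $C^2$, and $\operatorname{dist}(\mu,M)=O(|\nu|+\varepsilon_n)$. We measure $\nu$ in the norm $|\nu|^2=\nu^T\mathcal I_0^{-1}\nu$. Primes denote updated values.

**Lemma A.1.** *There is a $\gamma<1$ with the following property. If $|\nu|$ is small and $S$ is bounded, then a sweep moves $\mu$ by $O(|\nu|+1/n)$, leaves $S$ bounded, and gives $|\nu'|\le\gamma|\nu|+C/n$.*

*Proof.* We have $-I_j/n=\rho_n\circ g+O(1/n)$ in $C^2$. The Hessian of this function in block $j$ is close to $\mathcal I_{jj}$, so the function is uniformly convex on a ball of fixed radius. Its gradient at the centre is $O(|\nu|+1/n)$. The update is therefore the unique critical point $\mu'=\mu+\Delta_j$ in this ball, and $\Delta_j=O(|\nu|+1/n)$. It satisfies

$$\nu'=\nu+G\Delta_j,\qquad J_j(\mu')^T\nu'=\tfrac1n\,w_j^{(n)}(\mu',S),\qquad S_j'=A_j^{(n)}(\mu')^{-1},\tag{8}$$

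where $G=\int_0^1\big(\nabla^2\rho_n(g)J_j\big)(\mu+s\Delta_j)\,ds$. In particular, $S_j'$ is close to $\mathcal I_{jj}^{-1}$.

Up to $O(|\nu|+\varepsilon_n)$, the matrices $J_j(\mu')$ and $G$ equal $J_j$ and $\mathcal I_0J_j$ evaluated at $x(\mu)$. Solving (8) gives

$$\nu'=P_j\nu+O\big((|\nu|+\varepsilon_n)|\nu|+1/n\big),\qquad P_j=I-\mathcal I_0J_j\mathcal I_{jj}^{-1}J_j^T .$$

A full sweep obeys the same formula with $T=P_p\cdots P_1$ in place of $P_j$.

In our norm, $P_j$ is the orthogonal projection onto $\ker J_j^T$. If $|T\nu|=|\nu|$, then every $P_j$ fixes $\nu$. This means $J^T\nu=0$, and so $\nu=0$. By compactness, $\|T\|$ is bounded away from one on $K'$, and the claim follows. ∎

Now put $z=n\nu$ and $\zeta=(z,S)$. The pair $(x,\zeta)$ determines the state, because

$$\mu=\Psi\big(x,(\nabla\rho_n)^{-1}(z/n)\big).\tag{9}$$

**Lemma A.2.** *There is a smooth function $\zeta^*(x)$ such that, in the coordinates $x$ and $u=\zeta-\zeta^*(x)$, a sweep has the form*

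$$x'=x+\tfrac1n\big(V(x)+N_1(x)u+r_n\big),\qquad u'=N_2(x)u+s_n.\tag{10}$$

*Here $N_1,N_2$ are smooth, and $\|N_2\|\le\gamma<1$ in a suitable Euclidean norm. The remainders $r_n,s_n$ are $O(\varepsilon_n)$ in $C^1$ as functions of $(x,u)$, for $u$ in any bounded set.*

*Proof.* By (9), $\mu-x=O(\varepsilon_n)$ in $C^1$ for bounded $z$. The scaled step $v_j=n\Delta_j$ is bounded by Lemma A.1. Multiply the first two equations of (8) by $n$. As functions of $(x,\zeta,v_j)$, the resulting equations differ by $O(\varepsilon_n)$ in $C^1$ from the *frozen* equations

$$z'=z+\mathcal I_0J_jv_j,\qquad J_j^Tz'=w_j(x,S),\qquad S'_j=\mathcal I_{jj}^{-1},\tag{11}$$

whose coefficients are evaluated at $x$.

The frozen equations are linear in $v_j$, with invertible matrix $\mathcal I_{jj}$. By the implicit function theorem, the actual and frozen solutions differ by $O(\varepsilon_n)$ in $C^1$. Moreover,

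$$n(x'-x)=\int_0^1Dx(\mu+sv_j/n)\,v_j\,ds,$$

which is the tangential projection of $v_j$, up to $O(\varepsilon_n)$ in $C^1$. Since $x$ changes by $O(1/n)$ between blocks, the same estimates hold for a whole sweep with $x$ frozen at its initial value.

The frozen sweep is affine in $\zeta$. Its linear part has the form $(z,S)\mapsto(Tz+US,0)$ with $U$ bounded. This is a contraction in the norm $(|z|^2+C^2|S|^2)^{1/2}$ for large $C$. Let $\zeta^*(x)=(z^*,S^*)$ be the fixed point of the frozen sweep.

We have $S_k^*=\mathcal I_{kk}^{-1}$, so $w_j(x,S^*)$ is the vector in (3). Let $v=(v_1,\dots,v_p)$ be the steps taken from $\zeta^*$. Since $z$ returns to $z^*$, we have $Jv=0$, that is, $v\in T_xM$. The middle equations of (11) read

$$J_j^Tz^*+\sum_{k\le j}\mathcal I_{jk}v_k=w_j,\qquad\text{that is,}\qquad J^Tz^*+Bv=w.$$

Multiplying by tangent vectors gives (4), so $v=V(x)$. Finally, $\zeta^*(x')-\zeta^*(x)=O(1/n)$ in $C^1$, which yields (10). ∎

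### A.2 General Asymptotics

**Proof of Theorem 1.** Lemma A.1 gives $|\nu^{(i)}|\le\gamma^i|\nu^{(0)}|+C/n$, where $|\nu^{(0)}|=O(\delta+\varepsilon_n)$. After $O(\ln n)$ sweeps, $z$ is therefore bounded. By (10), after $O(\ln n)$ further sweeps, $|u|=O(\varepsilon_n)$. Summing the step sizes bounds the displacement up to this time by $O(\delta+\varepsilon_n)$.

From then on, as long as $x^{(i)}$ remains in $K'$,

$$x^{(i+1)}=x^{(i)}+\tfrac1n\big(V(x^{(i)})+O(\varepsilon_n)\big).\tag{12}$$

By (9), also $\mu^{(i)}=x^{(i)}+O(\varepsilon_n)$ and $g(\mu^{(i)})=\hat\eta_n+O(1/n)$.

The values $x(i/n)$ satisfy (12) as well. Since $V$ is Lipschitz on $K'$, the errors $e_i=|x^{(i_0+i)}-x(i/n)|$ obey

$$e_{i+1}\le(1+C/n)e_i+C\varepsilon_n/n,\qquad e_0=0.$$

Hence $e_i\le e^{Ct_1}\varepsilon_n$ for $i\le nt_1$. This bound also keeps the run in $K'$ while $x(t)\in K$. ∎

**Proof of Theorem 2.** At a fixed point, $S_k=A_k^{(n)}(\mu)^{-1}$. Write $w^{(n)}(\mu)$ for $w^{(n)}(\mu,S)$ with this choice of $S$. Near $K'$, it differs from (3) by $O(\varepsilon_n)$ in $C^1$.

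By (8) and the convexity used in Lemma A.1, the fixed points near $K'$ are exactly the solutions of $J(\mu)^Tz=w^{(n)}(\mu)$. Every solution has bounded $z$, and the equation is equivalent to

$$z=(JJ^T)^{-1}J\,w^{(n)}(\mu),\qquad w^{(n)}(\mu)\perp\ker J(\mu).$$

Substitute (9). The right side of the first equation has derivative $O(1/n)$ in $z$. So this equation has a unique bounded solution $z_n(x)$, and the derivative of $z_n$ is bounded.

Since $\ker J(\mu)=\partial_x\Psi\,T_xM$, the second condition says that the one-form

$$\omega_n(\xi)=w^{(n)}(\mu)^T\,\partial_x\Psi\,\xi,\qquad\text{evaluated at }z=z_n(x),$$

vanishes at $x$. Thus fixed points correspond bijectively to zeros of $\omega_n$, and $\omega_n-\omega=O(\varepsilon_n)$ in $C^1$.

Part (a) follows by compactness, and part (b) by the inverse function theorem. For (c), take $K=M$. By the Poincaré–Hopf theorem, every continuous one-form on a closed manifold with $\chi\ne0$ has a zero. ∎

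**Proof of Theorem 3(a).** We have $\omega=\mathrm d\Phi$, so (4) gives $\mathrm d\Phi(V)=V^TBV\ge c|V|^2$. This is the first claim. Convergence is proved in two steps.

*A run that stays near a critical point converges.* Work in a chart around the critical point. Let $F$ be the Hessian of $\Phi$ there, and let $B_0$ be the matrix of $B$ on the tangent space. The linearization of $V$ is $\Lambda=B_0^{-1}F$, and

$$F\Lambda+\Lambda^TF=F\big(B_0^{-1}+B_0^{-T}\big)F\succeq cI .$$

Let $(\xi,\upsilon)$ be the difference, in the coordinates $(x,u)$, between the run and the fixed point of Theorem 2(b). Both have $|u|=O(\varepsilon_n)$. Within distance $r$ of the critical point, the $C^1$ bounds in (10) give

$$\xi'=\xi+\tfrac1n(\Lambda\xi+N_1\upsilon+E_1),\qquad \upsilon'=N_2\upsilon+E_2,$$

where $|E_1|+|E_2|\le C(r+\varepsilon_n)(|\xi|+|\upsilon|)$. For $\mathcal Q=n\,\xi^TF\xi-\lambda|\upsilon|^2$, it follows that

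$$\mathcal Q'-\mathcal Q\ge c|\xi|^2-C|\xi||\upsilon|+\lambda(1-\gamma^2)|\upsilon|^2-C(1+\lambda)(r+\varepsilon_n)\big(|\xi|^2+|\upsilon|^2\big).$$

Choose $\lambda$ large, and then $r$ and $\varepsilon_n$ small. The right side is then at least $c'(|\xi|^2+|\upsilon|^2)$ for some $c'>0$. For fixed $n$, the quantity $\mathcal Q$ is bounded along a run that stays in the $r$-ball. Its increments are therefore summable, and $(\xi,\upsilon)\to0$.

*Every run eventually stays near one critical point.* There are finitely many critical points in $K$, and we take their $r$-balls disjoint. By (12),

$$\Phi(x')-\Phi(x)=\tfrac1n\big(V^TBV+O(\varepsilon_n)\big).$$

Crossing the shell between radii $r/2$ and $r$ takes at least $cnr$ sweeps. It therefore raises $\Phi$ by at least some $\beta>0$ independent of $n$. Choose $r'<r/2$ so that $\Phi$ varies by less than $\beta/3$ on each $r'$-ball.

For small $\varepsilon_n$, every sweep started outside the $r'$-balls raises $\Phi$ by at least $c(r')/n$. So the run visits these balls infinitely often. If it leaves the surrounding $r$-ball between two successive visits, the associated critical value rises by at least $\beta/3-O(1/n)>0$. This can happen only finitely often. ∎

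**Proof of Theorem 3(b).** Since $\alpha$ is not exact, it has nonzero integral over some loop. We may take this loop to be smoothly embedded. In dimension at least three this follows from general position. In dimension two, split a generic loop at its crossings and round the corners. In dimension one, use a circle component of $M$.

Orient the loop $\Gamma:\mathbb R/\mathbb Z\to M$ so that $\oint_\Gamma\alpha>0$. The form $\omega_0=\omega-\mathrm d\ln\pi$ does not depend on the prior and has the same integral. Put

$$\sigma=\oint_\Gamma\alpha\Big/\int_0^1\dot\Gamma^TB\dot\Gamma\,d\tau>0 .$$

Let $l(\tau)\in T_{\Gamma(\tau)}M$ represent the covector $\xi\mapsto\sigma\,\xi^TB\dot\Gamma-\omega_0(\xi)$. By the choice of $\sigma$, the function $l^T\dot\Gamma$ has integral zero, so it has a periodic primitive $\ell$.

Near $\Gamma$, let $\tau(\theta)$ be the parameter of the nearest point of the curve, and put $R=|\theta-\Gamma(\tau)|^2$. Choose a smooth positive prior that satisfies, near $\Gamma$,

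$$\ln\pi=\text{const}+\ell(\tau)+l(\tau)^T\big(\theta-\Gamma(\tau)\big)-\lambda R .$$

On $\Gamma$ the gradient of this function is $l$. By (4), $V=\sigma\dot\Gamma$ there, for every $\lambda$.

Write $V=V_0-\lambda W$, where the tangent field $W$ solves $\xi^TBW=\mathrm dR(\xi)$. Since $V_0$ is tangent to $\Gamma$ along the curve, $|\mathrm dR(V_0)|\le CR$. Since $x-\Gamma(\tau)$ is nearly tangent to $M$,

$$\mathrm dR(W)=W^TBW\ge cR .$$

Fix $\lambda$ large. On a thin tube $\{R\le R_0\}\subset M$, we then have $\mathrm dR(V)\le-R$ and $\mathrm d\tau(V)\ge\sigma/2$.

Now allow a sufficiently $C^1$-small change of $\ln\pi$, and let $\varepsilon_n$ be small. On the tube, (12) gives

$$R(x')\le\Big(1-\frac1n\Big)R(x)+\frac{R_0}n,\qquad \tau(x')-\tau(x)\ge\frac{\sigma}{4n}.$$

By Theorem 1, a run started close enough to $\Gamma$ has $x^{(i_0)}$ in the tube. The first inequality keeps it there forever. The second makes it go around infinitely often. ∎

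**Proof of Theorem 3(c).** The only change is that the sum defining $w_j^{(n)}$ includes $k=j$. None of the preceding arguments uses the absence of this term. Formula (3) becomes the gradient of $\ln\pi-\frac12\sum_k\ln\det A_k$, so $\omega=\mathrm d\Phi_0$. ∎

### A.3 Gain Model

Let $\bar y=(\bar y_1,\bar y_2,\bar y_3)$ be the sample mean, split as in (5). Up to a constant,

$$L_y=-\tfrac n2|\bar y-g(\theta)|^2-\tfrac12|\theta|^2 .$$

The three assumptions follow directly from (5). In this subsection, $c$ denotes the model parameter.

**Proof of Proposition 1.** Consider the hyperplane $c=0$. For either Hessian, $A_1$ depends only on $a$ there, and $A_2=\operatorname{diag}(I,e^{2h})$. By (3), the $a$-component of $w$ at $(x,x,0)$ is $-x-\partial_ah(x,x)$, and its $b$-component is $-x$.

Tangent vectors have the form $(\xi,\xi,0)$ with $\xi\in T_xM_0$. For these, $J_1\xi=(\xi,0,0)$ and $J_2(\xi,0)=(-\xi,0,0)$. Hence $B$ restricts to the Euclidean inner product in $\xi$, and (4) gives the formula for $V$. For the stated $h$, we have $-2x-\partial_ah(x,x)=X(x)$.

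For the last claim, let $\Pi_0$ be the posterior for $h=0$. After integrating out $c$, the posterior of $(a,b)$ is the corresponding marginal of $\Pi_0$, reweighted by

$$\mathcal N(\bar y_3;0,n^{-1}+e^{2h})\big/\mathcal N(\bar y_3;0,n^{-1}+1).$$

On the set where $|b|\le\ln n$ and $\sqrt n\,|a-b|\le\ln n$, the function $h$ tends to zero uniformly. The weight therefore tends to one on this set. The complement has $\Pi_0$-mass $o_{\mathbb P}(1/n)$ by Gaussian tail bounds, and the weight is $O_{\mathbb P}(\sqrt n)$ everywhere. So the marginals of $(a,b)$ merge in total variation.

Given $(a,b)$, the parameter $c$ is Gaussian with precision $1+ne^{2h}$ and mean $ne^h\bar y_3/(1+ne^{2h})$. Since $\sqrt n\,\bar y_3=O_{\mathbb P}(1)$, these conditional laws also merge with those for $h=0$, uniformly on the same set. ∎

**Proof of Proposition 2.** Here $-H_j=nJ_j^TJ_j+I$. Let $(a,b,c)$ be the mean of a fixed point, and put $\epsilon=|\bar y|+n^{-1/2}$ and $r=\operatorname{dist}(a,M_0)$. We show that this mean lies within $C\epsilon$ of the ridge.

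We have

$$J_1^TJ_1=I+Dg_0^TDg_0+c^2e^{2h}\,\partial_ah\,\partial_ah^T .$$

So the trace term of $I_2$ is maximal whenever $c=0$. Global optimality of $(b,c)$ then implies $L_y(a,b,c)\ge L_y(a,b',0)$ for every $b'$.

Taking $b'=b$ gives $|\bar y_3-ce^h|\le|\bar y_3|$, and hence $|c|\le C\epsilon$. Taking $b'=a$ gives $n|\bar y_1-a+b|^2\le n|\bar y|^2+|a|^2$, and hence

$$|a-b|\le C\epsilon+r/\sqrt n.\tag{13}$$

For $|c|\le1$, the eigenvalues of $J_2^TJ_2$ are bounded above and away from zero, uniformly in $(a,b)$. The trace term of $I_1$ is therefore bounded uniformly in its argument. Comparing $a$ with a nearest point $a'\in M_0$, we obtain

$$|\bar y_2-g_0(a)|^2\le|\bar y_1-a'+b|^2+C\epsilon^2 .$$

Thus $2r\le|g_0(a)|\le r+|a-b|+C\epsilon$. Together with (13), this gives $r+|a-b|\le C\epsilon$ for large $n$.

Every fixed point is therefore within $C\epsilon$ of $M$. Theorem 2(a) shows that, with probability tending to one, there is none.

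Finally, suppose that the means converge from some initialization. The covariances then converge by continuity, and the inequalities expressing global optimality in (1) pass to the limit. The limit is a fixed point, which is a contradiction. ∎

### A.4 Single Output Model

**Proof of Proposition 3.** Let subscripts on $g$ denote partial derivatives. For the exact Hessian, $A_j=\rho''g_j^2+\rho'g_{jj}$. The Gauss–Newton version omits the second term. Since $\rho'=0$ on $M$,

$$\tfrac12\,\partial_j\ln A_j=\frac{\rho'''}{2\rho''}\,g_j+\kappa\,\frac{g_{jj}}{g_j}\qquad\text{on }M.$$

The first terms sum to a multiple of $\mathrm dg$, which vanishes on tangent vectors. This proves the formula for $\alpha$.

Let $p\ge3$ and $x\in M$. Add $\epsilon(\theta_1-x_1)^2(\theta_2-x_2)$ to $g$, with a smooth cutoff around $x$. This preserves the derivatives of $g$ at $x$ up to order two. It changes $\mathrm d\alpha(x)$ by

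$$\frac{2\kappa\epsilon}{g_1}\,\mathrm d\theta_2\wedge\mathrm d\theta_1 ,$$

which is nonzero on $T_xM$ because $g_3\ne0$. So arbitrarily small perturbations achieve $\mathrm d\alpha(x)\ne0$. This property persists, since $\mathrm d\alpha$ depends continuously on the point and on the first three derivatives of $g$.

For (6), write $g=G(s)-G(t)$ with $s=\theta_1\theta_2$, $t=\theta_1\theta_3$ and $G(s)=\ln(1-e^{-2s})$. The function $sG'(s)=2s/(e^{2s}-1)$ is positive and strictly decreasing. Hence all three partial derivatives of $g$ are nonzero. Direct substitution gives

$$\frac{\alpha}{\kappa}=\mathrm d\ln G'(s)+\mathrm d\ln G'(t)+\psi\,\frac{\mathrm d\theta_1}{\theta_1},$$

$$\psi=\frac{s^2G''(s)-t^2G''(t)}{sG'(s)-tG'(t)}-\frac{sG''(s)}{G'(s)}-\frac{tG''(t)}{G'(t)} .$$

The ridge has coordinates $(\theta_1,t)\in(0,\infty)^2$, with $s$ determined by $1-e^{-2s}=e^{\eta_0}(1-e^{-2t})$. Thus $\mathrm d\alpha\equiv0$ would force $\psi$ to be constant in $t$.

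As $t\to\infty$, the variable $s$ has a finite positive limit, so the first two terms of $\psi$ stay bounded. The last term contributes $2t/(1-e^{-2t})$, which diverges. Hence $\psi$ is not constant. ∎
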